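# Selection Correction with Many Endogenous Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the number of groups affects the estimation of peer effects when individuals select into groups and groups select among individuals. We impose no parametric form, smoothness, or index sufficiency on the unobservables. The cost of selection correction is governed by one number $S$, the expected count of undominated draws among an individual's preference and qualification shocks inspected in random order. With $n$ individuals and $G$ groups, an estimator with no tuning parameter has error $O_p(\log(2G)\sqrt{S/n})$. Once $S$ is a power of $n$, no estimator improves on $\sqrt{S/n}$. Since $S\le G$, the cost is always polynomial in $G$. Exchangeability makes it polylogarithmic in every one-sided model and in standard two-sided models. In the worst two-sided case, exchangeability saves at most a logarithmic factor.

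## 1 Introduction

Students choose among dozens of schools, and households choose among hundreds of neighborhoods. The peers a person ends up with therefore carry information about her unobserved traits, and estimates of peer effects must be corrected for this selection (Manski, 1993; Brock and Durlauf, 2001). The correction depends on every group she passed over or was denied. This paper studies how much data the correction requires when there are many groups and the distribution of unobservables is unknown.

Since Heckman (1979), the literature has dealt with many alternatives by restricting the selection term. Lee (1983) and Dubin and McFadden (1984) imposed functional forms. Dahl (2002) assumed that a few choice probabilities are sufficient statistics. Bourguignon, Fournier, and Gurgand (2007) compare these methods. The alternative is to treat the selection term as an arbitrary smooth function, as in Robinson (1988) and Das, Newey, and Vella (2003). Root-$n$ estimation then calls for a number of derivatives that grows with the number of alternatives.

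Sheng and Sun (2023) extended selection correction to groups formed by two-sided matching, where each group contributes a preference index and a qualification index. They proposed exchangeability of the unobservables as a remedy for dimensionality. It makes the selection term symmetric, so a polynomial sieve of given order has a size that does not depend on the number of groups $G$. Their theory holds $G$ fixed, and they leave a growing number of groups open. In particular, it does not say whether the estimation error stays small as $G$ grows.

We answer this question up to a factor of $\log G$. Inspect an individual's pairs of preference and qualification shocks in random order, and count the pairs that no earlier pair dominates. Let $S$ be the expected count. Under an overlap condition, we construct an estimator of the social effects whose error is $O_p(\log(2G)\sqrt{S/n})$. It does not require knowledge of $S$. We also prove a lower bound of order $\sqrt{S/n}$. Table 1 lists the main cases.

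**Table 1: The Cost of Selection Correction**

| Unobservables | $S$ | Order of the error |
|---|---|---|
| Unrestricted | $G$ | between $\sqrt{G/n}$ and $\log G\,\sqrt{G/n}$ |
| Exchangeable, one-sided choice | at most $1+\log G$ | at most $(\log G)^{3/2}/\sqrt n$ |
| Exchangeable, two-sided, conditionally independent or normal shocks | $O(\log^2G)$ | at most $(\log G)^2/\sqrt n$ |
| Exchangeable, two-sided, worst case | $G$ | between $\sqrt{G/n}$ and $\log G\,\sqrt{G/n}$ |

*Notes:* The lower bounds apply when $n^{c_0}\le G\le n$ for a fixed $c_0>0$.

These results have three implications. First, selection into many groups suffers from no exponential curse of dimensionality. Utility maximization alone gives a polynomial cost, and it gives the root-$n$ rate for fixed $G$ without any smoothness. Second, under the usual specifications, exchangeability gives a nearly parametric rate for any number of groups that is polynomial in $n$. Third, exchangeability itself is not the reason in two-sided markets. If tastes and qualifications are almost perfectly opposed, the exchangeable model is as hard as the unrestricted one.

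The upper bound rests on a compression result. Every exchangeable model is, up to a small error, a mixture of choice rules described by $O(S\log G)$ shocks, and the same few shocks serve all individuals whatever their indices. For the lower bound, we encode parity functions in an admissions process and show that their averages can imitate a peer effect.

Our work is related to other uses of symmetry, which go back to Altonji and Matzkin (2005). Kim (2026) uses elementary symmetric polynomials of choice probabilities in multinomial selection. Singh, Liu, and Yoganarasimhan (2023) use permutation invariance in demand estimation. Aouad and Désir (2022) bound the Rademacher complexity of neural network random utility models. To our knowledge, no earlier work bounds the error of a selection-corrected coefficient uniformly over the number of groups and the distribution of unobservables.

Several of our tools are borrowed. The estimator follows the minimax balancing approach of Kallus (2020) and Hirshberg and Wager (2021), and the confidence set allows for bias as in Armstrong and Kolesár (2018). The idea that mixtures of simple functions can escape the curse of dimensionality goes back at least to Barron (1993). One step of the compression uses sensitivity sampling (Langberg and Schulman, 2010), and counts of undominated points were studied by Barndorff-Nielsen and Sobel (1966). Lower bounds that mix over nuisance functions appear in Robins and Ritov (1997) and Cai and Guo (2017). Barak and Moitra (2016) connect low-rank tensors with random parities.

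Section 2 sets up the model, and Section 3 bounds the complexity of selection bias. Sections 4 and 5 treat identification and estimation. Section 6 concludes. The proofs are in Supplemental Appendix S.A.

## 2 Model

### 2.1 Social Interactions

There are individuals $i=1,\dots,n$ and groups $g\in\mathcal G=\{1,\dots,G\}$. Let $g_i$ be the group that $i$ joins, with $g_i=0$ if she joins none. When $g_i\neq0$, we observe

$$
y_i=\sum_j w_{ij}y_j\gamma_1+\sum_j w_{ij}x_j'\gamma_2+x_i'\gamma_3+\epsilon_{ig_i}\equiv X_i'\gamma+\epsilon_{ig_i},\qquad \gamma\in\mathbb R^{d_X}, \tag{2.1}
$$

where $w_{ij}$ is the weight of peer $j$. The error $\epsilon_{ig}$ may vary across groups, as in a Roy model. Sheng and Sun (2023) take $\epsilon_{ig}=\epsilon_i$. Nothing below uses the particular form of $X_i$, so the results also cover multinomial selection models without social interactions.

We observe a predetermined prediction $\bar X_{ig}$ of the regressors that $i$ would have in group $g$. Its average error is

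$$
\delta_n=\frac1n\sum_{i:g_i\ne0}|X_i-\bar X_{ig_i}|.
$$

Throughout, $|\cdot|$ denotes the largest absolute entry of a vector, matrix, or array. If the peer variables are known population means, as in Manski's formulation, then $\delta_n=0$. If they are sample means, the prediction can come from an earlier cohort.

### 2.2 Group Formation

The utility of $i$ in group $g$ and her qualification net of the admission cutoff are

$$
u_{ig}=\tau_{ig}+\xi_{ig},\qquad v_{ig}=\iota_{ig}+\eta_{ig}. \tag{2.2}
$$

Group $g$ is *available* to $i$ if $v_{ig}\ge0$ and $u_{ig}>0$. She joins the available group with the highest utility, if there is one, and breaks ties uniformly at random. A shock to the outside option can be subtracted from every $\xi_{ig}$. One-sided choice is the case $\iota_{ig}=\eta_{ig}=0$.

This is the cutoff representation of a stable matching (Azevedo and Leshno, 2016). Like Sheng and Sun, we take the cutoffs to be the deterministic ones of the large market. We treat the indices $\pi_i=(\tau_{ig},\iota_{ig})_{g\in\mathcal G}$ as known until Section 5.3.

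## 3 Selection Bias

Let $Z_i=(\pi_i,(\bar X_{ig})_{g\in\mathcal G})$ and $U_i=(\epsilon_{ig},\xi_{ig},\eta_{ig})_{g\in\mathcal G}$. Let $F$ be the distribution of $U_i$.

**Assumption 1.** (i) $(Z_i,U_i)$ is i.i.d., and $Z_i$ is independent of $U_i$. (ii) $\mathbb E\max_g\epsilon_{ig}^2\le1$ and $|\bar X_{ig}|\le1$.

**Assumption 2 (Exchangeability within types).** The groups are partitioned into $T$ known types. The distribution $F$ is invariant to permuting the triples $(\epsilon_{ig},\xi_{ig},\eta_{ig})$ among groups of the same type.

The bounds in Assumption 1(ii) are set to one by scaling. With $T=1$ and a common error, Assumption 2 is the exchangeability condition of Sheng and Sun. Their application has $T=2$. With $T=G$ the assumption is vacuous. In that case, cutoffs and group constants can be absorbed into the shocks and need not be known.

Let $\mathcal F$ be the set of all distributions that satisfy Assumption 2 and the moment bound. For $F\in\mathcal F$, define vectors $N_F(\pi),\sigma_F(\pi)\in\mathbb R^G$ by

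$$
N_{F,g}(\pi)=\mathbb E_F[\epsilon_{ig}1\{g_i=g\}\mid\pi_i=\pi],\qquad \sigma_{F,g}(\pi)=\Pr\nolimits_F(g_i=g\mid\pi_i=\pi).
$$

The usual selection function is the ratio $N_{F,g}/\sigma_{F,g}$. We work with its numerator because the numerator is linear in $F$. Setting every $\epsilon_{ig}$ to one turns $N_F$ into $\sigma_F$.

### 3.1 The Record Count

Let $D_{ig}\ge1$ be the number of groups $h$ of the same type as $g$ for which $\xi_{ih}\ge\xi_{ig}$ and $\eta_{ih}\ge\eta_{ig}$. The *record count* is

$$
S(F)=\mathbb E_F\sum_{g\in\mathcal G}\frac1{D_{ig}}. \tag{3.1}
$$

If the groups are inspected in random order, $1/D_{ig}$ is the probability that no earlier group of the same type weakly dominates $g$.

**Example 3.1.** Consider three groups of one type. If the pairs $(\xi_{ig},\eta_{ig})$ are a random arrangement of $(3,3),(2,2),(1,1)$, then $S=1+\frac12+\frac13$. If they are a random arrangement of $(3,1),(2,2),(1,3)$, then $S=3$. In the second case, the more an individual likes a group, the less it likes her.

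**Proposition 3.1 (Size of the record count).** *Every $F\in\mathcal F$ has $T\le S(F)\le G$. Moreover:*

*(i) If the pairs $(\xi_{ig},\eta_{ig})$ within each type are totally ordered, then $S(F)\le T(1+\log G)$. This covers every one-sided model and every model in which the qualification shock is common across groups.*

*(ii) Suppose that, given a latent individual effect, the $\xi_{ig}$ within each type are i.i.d., the $\eta_{ig}$ are i.i.d., and the two collections are independent. Then $S(F)\le T(1+\log G)^2$.*

*(iii) Suppose that, given a latent individual effect, the pairs within each type are i.i.d. bivariate normal with absolute correlation at most $\bar\varrho<1$. Then $S(F)\le C_{\bar\varrho}T\log^2(2G)$.*

Part (ii) covers both the simulation design and the empirical specification of Sheng and Sun. None of the three parts further restricts how the outcome errors depend on the shocks.

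### 3.2 The Complexity of Selection Bias

Suppose that individual $i$ receives the instrument value $a_{ig}$ if she joins group $g$. We set $a_{i0}=0$ and let the array $a$ depend only on $\boldsymbol Z=(Z_1,\dots,Z_n)$. Then the conditional mean of $n^{-1}\sum_ia_{ig_i}\epsilon_{ig_i}$ is $n^{-1}\sum_i\langle a_i,N_F(\pi_i)\rangle$, where $a_i=(a_{ig})_{g\in\mathcal G}$. We measure the worst case by

$$
\|a\|_*=\sup_{F\in\mathcal F}\frac1{\sqrt{S(F)}}\left|\frac1n\sum_{i=1}^n\langle a_i,N_F(\pi_i)\rangle\right|. \tag{3.2}
$$

This seminorm depends only on the indices and the partition into types. When each $a_{ig}$ is a vector or matrix, $\|a\|_*$ is the maximum over coordinates.

**Theorem 3.1 (Complexity).** *There is a universal constant $C$ with the following property. Fix any indices $\pi_1,\dots,\pi_n$ and any $a_1,\dots,a_n\in[-1,1]^G$. Let $r_1,\dots,r_n$ be independent uniform signs. Then*

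$$
\mathbb E\,\|(r_ia_i)_{i\le n}\|_*\le\frac{C\log(2G)}{\sqrt n}.
$$

**Discussion.** The idea is easiest to see in one-sided choice. Fix the unordered set of shocks and draw a single random order of it. For each individual, sort the groups by decreasing $\tau_{ig}$ and deal out the shocks in that order. Each individual then has the correct distribution of choices. A shock that is smaller than an earlier one never wins. Hence only the running maxima matter, and there are about $\log G$ of them for the whole sample.

With two indices per group, the groups have no natural order. The proof constructs one for each individual from a small weighted sample of the shocks. It then shows that, with high probability, the winner is among $O(S\log G)$ shocks that do not depend on the individual.

## 4 Identification

Let $O_{ig}$ list the type of $g$, the pair $(\tau_{ig},\iota_{ig})$, and the unordered collection of index pairs within each type. This is the information in $(\pi_i,g)$ that survives relabeling. Let $\tilde g$ be uniform on $\mathcal G$ and independent of $Z_i$. Define

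$$
m(O)=\mathbb E[\bar X_{i\tilde g}\mid O_{i\tilde g}=O],\qquad V(O)=\operatorname{Var}(\bar X_{i\tilde g}\mid O_{i\tilde g}=O).
$$

**Assumption 3 (Overlap).** For some $\kappa>0$, $V(O_{i\tilde g})\succeq\kappa I$ almost surely, and $\Pr(g_i\ne0)\ge\kappa$.

This is a uniform version of the rank condition in Sheng and Sun, which bounds the conditional variance only on average. It holds if the regressors vary enough within each group given the indices.

It can also hold for regressors that are constant within groups. Suppose that $T=1$ and that swapping two group labels changes the density of $\pi_i$ by at most a factor $B$. Then each label has conditional probability at least $1/(BG)$. It follows that $V(O)$ is at least $1/B$ times the variance of the regressors across groups.

**Proposition 4.1 (Identification).** *Under Assumptions 1–3, let $a^*_{ig}=V(O_{ig})^{-1}(\bar X_{ig}-m(O_{ig}))$. Then $|a^*_{ig}|\le2\sqrt{d_X}/\kappa$, and for every $F'\in\mathcal F$,*

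$$
\mathbb E\sum_ga^*_{ig}N_{F',g}(\pi_i)=0,\qquad \mathbb E\sum_g(a^*_{ig}\bar X_{ig}'-I)N_{F',g}(\pi_i)=0. \tag{4.1}
$$

*In particular, if $X_i=\bar X_{ig_i}$, then $\gamma=\mathbb E[a^*_{ig_i}y_i]/\Pr(g_i\ne0)$.*

The functions $m$ and $V$ are unrestricted functions of $2G$ variables, so we cannot hope to estimate $a^*$. Our estimator uses only its existence.

## 5 Estimation

### 5.1 The Estimator

Choose instruments $\hat a_{ig}\in\mathbb R^{d_X}$ to minimize

$$
Q(a)=\|a\|_*+\|(a_{ig}\bar X_{ig}'-I)_{i,g}\|_*+\frac{|a|}{\sqrt n}. \tag{5.1}
$$

The three terms control selection bias, instrument relevance, and variance. The criterion is convex and coercive, and it depends only on $\boldsymbol Z$. If there are several minimizers, take the one of least Euclidean norm. Define

$$
\hat\gamma=\Big(\sum_{i:g_i\ne0}\hat a_{ig_i}X_i'\Big)^{-1}\sum_{i:g_i\ne0}\hat a_{ig_i}y_i. \tag{5.2}
$$

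In the asymptotic statements, $d_X$ and $\kappa$ are fixed. Everything else may change with $n$, including $G$, the types, and all distributions.

**Theorem 5.1 (Rate of convergence).** *Let Assumptions 1–3 hold, and put $\rho_n=\log(2G)\sqrt{S(F)/n}$. If $\rho_n\to0$ and $\delta_n\log(2G)\overset p\to0$, then*

$$
\hat\gamma-\gamma=O_p(\rho_n).
$$

**Proposition 5.1 (Finite-sample inference).** *Let Assumptions 1–2 hold, and let $s\ge S(F)$. For every $n$ and $\alpha\in(0,1)$, the set*

$$
\left\{\tilde\gamma:\ \Big|\frac1n\sum_{i:g_i\ne0}\hat a_{ig_i}(y_i-X_i'\tilde\gamma)\Big|\le\sqrt s\,\|\hat a\|_*+|\hat a|\sqrt{\frac{d_X}{\alpha n}}\right\}
$$

*contains $\gamma$ with probability at least $1-\alpha$, conditional on $\boldsymbol Z$. Under the conditions of Theorem 5.1, its diameter is $O_p(\log(2G)\sqrt{s/n})$.*

The choice $s=G$ is always valid. Coverage relies on the moment bound in Assumption 1(ii), but it needs neither overlap nor any condition on the network. Simultaneity in peer outcomes causes no difficulty, because $X_i$ drops out of the moment at the true parameter.

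### 5.2 A Lower Bound

**Theorem 5.2 (Optimality).** *For each $c_0\in(0,1)$, there are $c>0$ and $n_0$ such that the following holds whenever $n\ge n_0$ and $n^{c_0}\le s\le\min\{G,n\}$. For every estimator $\tilde\gamma$, there is a model satisfying Assumptions 1–3 with*

$$
T=1,\quad S(F)\le s,\quad d_X=1,\quad \kappa=1/5,\quad \delta_n=0,\quad \epsilon_{ig}=\epsilon_i,
$$

*in which*

$$
\Pr\left(|\tilde\gamma-\gamma|\ge c\sqrt{s/n}\right)\ge1/3.
$$

*The same conclusion holds with $T=G$ and $s=G$.*

In this range, Theorems 5.1 and 5.2 determine the minimax rate over $\{F:S(F)\le s\}$ up to the factor $\log(2G)$. In the construction with $T=1$, the regressor is a peer average, the indices are bounded, and the shocks are conditionally i.i.d. across groups. When $s=G$, the unobservables can also be given a density. Thus no estimator that relies on exchangeability alone can improve on $\sqrt{G/n}$ uniformly over two-sided markets.

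### 5.3 Estimated Indices

Let $\mathcal F_\Lambda$ contain those $F\in\mathcal F$ for which $N_F$ and $\sigma_F$ are $\Lambda$-Lipschitz from the maximum norm to the $\ell_1$ norm. The constant need not grow with $G$. By Lemma S.A.4, one can take $\Lambda=4$ if each shock contains an independent standard logistic or extreme value component.

**Assumption 4 (First step).** (i) $\pi_i=\pi(z_i,\theta_0)$, where $z_i$ is observed and included in $Z_i$, $\theta_0\in\mathbb R^{d_\theta}$, and $|\pi(z,\theta)-\pi(z,\theta')|\le|\theta-\theta'|$. (ii) An estimator $\hat\theta$, independent of $(Z_i,U_i)_{i\le n}$, satisfies $|\hat\theta-\theta_0|\le\Delta$ with probability tending to one. (iii) $F\in\mathcal F_\Lambda$. The numbers $\Delta$ and $\Lambda$ are known.

The parameter $\theta$ may include all the cutoffs. Define $\|\cdot\|_{**}$ as in (3.2), with $\pi(z_i,\theta)$ in place of $\pi_i$ and with the supremum taken over $F\in\mathcal F_\Lambda$ and $|\theta-\hat\theta|\le\Delta$. Put

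$$
L_n=\log(2G)+\Lambda\Delta\sqrt{d_\theta\log n}.
$$

**Theorem 5.3 (Estimated indices).** *Let Assumptions 1, 2, and 4 hold, with $\Pr(g_i\ne0)\ge\kappa$ and $\delta_nL_n\overset p\to0$. Each conclusion below holds whenever its rate tends to zero.*

*(i) Suppose that, given $\hat\theta$, the variance bound in Assumption 3 holds at the indices $\pi(z_i,\hat\theta)$. Then the estimator that plugs in these indices has error $O_p(\rho_n+\Lambda\Delta\log(2G))$.*

*(ii) Suppose that $\operatorname{Var}(\bar X_{ig}\mid z_i)\succeq\kappa I$ for all $g$. Then the estimator that uses $\|\cdot\|_{**}$ in (5.1) has error $O_p(L_n\sqrt{S(F)/n})$.*

Part (ii) concerns regressors that vary within groups, such as classroom averages within schools. There the first step has a second-order effect. For example, let $\Lambda$ be bounded, $d_\theta=O(G)$, and $\Delta=O(\sqrt{G\log n/n})$. Then $L_n=\log(2G)+O(G\log n/\sqrt n)$. When $S$ is polylogarithmic, the rate remains root-$n$ up to logarithms with as many as $\sqrt n$ unknown cutoffs.

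## 6 Conclusion

We have shown that the statistical cost of correcting for selection into many groups is determined by the record count. The count is at most the number of groups. It is polylogarithmic under exchangeability if choice is one-sided, or if tastes and qualifications are conditionally independent or jointly normal.

The results have several limits. They describe what the data can reveal: problem (5.1) is a finite linear program, but it has very many constraints, and we do not claim a polynomial-time algorithm. Inference uses a bound on the bias rather than a normal approximation. The accuracy of the first step in Section 5.3 is assumed. Finally, a factor $\log(2G)$ separates the upper and lower bounds, and the lower bound requires the record count to be a power of $n$.

---

# Supplemental Appendix

## S.A Proofs

**Notation.** We write $\mathbb P_n$ for the average over $i$, and $\|h\|_n^2=\mathbb P_nh^2$. The constant $C$ is universal in Section S.A.1. It may depend on $d_X$ and $\kappa$ in Section S.A.2. Type $t$ has $G_t$ groups. A *quadrant* is a product of two half-lines that extend to $+\infty$, each open or closed. We use four known facts.

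**(F1)** Let $c_{jk}\in[0,1]$, and let $Y=\sum_jc_{j,k(j)}$ for a uniform random permutation $k(\cdot)$. Then, for $u>0$,

$$\Pr(|Y-\mathbb EY|\ge u)\le2\exp\left(-\frac{u^2}{4\mathbb EY+2u}\right)$$

(Chatterjee, 2007, Proposition 1.1).

**(F2)** Let $\mathcal H$ be a class of $[-1,1]$-valued functions that contains $0$. Suppose its pseudo-dimension, the VC dimension of its subgraphs, is at most $V$, where $V\ge1$. Then, for independent uniform signs $r_i$ and $0<u\le1$,

$$
\mathbb E\sup_{h\in\mathcal H}|\mathbb P_nrh|\le C\sqrt{\frac Vn},\qquad \mathbb E\sup_{h,h'\in\mathcal H,\ \|h-h'\|_n\le u}|\mathbb P_nr(h-h')|\le Cu\sqrt{\frac{V\log(e/u)}n}
$$

(van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8).

**(F3)** On $\mathbb R^D$, any $H$ affine functions take at most $\sum_{j\le D}2^j\binom Hj\le(2H+1)^D$ sign vectors in $\{-,0,+\}^H$. This is the standard count of faces in a hyperplane arrangement.

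**(F4)** Let $Y_1,\dots,Y_N$ be functions of $r_1,\dots,r_n$. Suppose each changes by at most $2b/n$ when one sign is flipped. Then $\mathbb E\max_jY_j\le\max_j\mathbb EY_j+b\sqrt{2\log N/n}$ (Boucheron, Lugosi, and Massart, 2013, Sections 2.5 and 6.1).

### S.A.1 Proofs in Sections 3 and 4

**Proof of Proposition 3.1.** The general bounds follow from $1\le D_{ig}\le G_t$. For the rest, fix a type and condition on the latent effect.

(i) The $j$th largest pair has $D_{ig}\ge j$. Hence the type contributes at most $H_{G_t}\le1+\log G$, where $H_j=\sum_{l\le j}1/l$.

(ii) Break ties in each coordinate independently at random. This can only lower $D_{ig}$. For the pair with the $j$th largest $\xi$, the variable $D_{ig}$ is then uniform on $\{1,\dots,j\}$. The type contributes at most $\sum_{j\le G_t}H_j/j\le H_{G_t}^2$.

(iii) Standardize both coordinates. Let $q$ be their density, and put $R=\sqrt{2\log(4G)}$. The square $[-R,R]^2$ has probability at least $1-1/G$. On $[-2R,2R]^2$, the function $\log q$ is $AR$-Lipschitz in the maximum norm, for some $A\ge1$ that depends only on $\bar\varrho$.

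Let $\bar q(z)$ be the probability of the quadrant above $z\in[-R,R]^2$. Integrating over a square of side $1/(AR)$ gives $\bar q(z)\ge q(z)/(eA^2R^2)$. Given that a group's own pair is $z$, the variable $D_{ig}-1$ is binomial with parameters $G_t-1$ and $\bar q(z)$. Hence $\mathbb E[1/D_{ig}\mid z]\le1/(G_t\bar q(z))$. The type contributes at most

$$1+\int_{[-R,R]^2}\frac{q(z)}{\bar q(z)}\,dz\le1+4eA^2R^4.\qquad\square$$

The proof of Theorem 3.1 relies on Lemmas S.A.1–S.A.3, which follow it. A *configuration* is a list $\omega=(e_k,\xi_k,\eta_k)_{k\in\mathcal G}$ with $e_k\in\{-1,1\}$. Shuffling the list uniformly within types gives a member of $\mathcal F$. We denote its selection term by $N_\omega$ and its record count by $S(\omega)$.

A *design point* is a triple $\zeta=(\pi,a,\prec)$, where $a\in[-1,1]^G$ and $\prec$ is an order on the groups used to break ties. We write $N_\omega(\pi,\prec)$ for the selection term under that order.

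**Proof of Theorem 3.1.** By Lemma S.A.1, we may take the supremum in (3.2) over configurations. Since $N_\omega(\pi)$ is the average of $N_\omega(\pi,\prec)$ over orders, Jensen's inequality lets us fix an order $\prec_i$ for each $i$. This fixes design points $\zeta_1,\dots,\zeta_n$.

Take the classes $\mathcal H_s$ of Lemma S.A.3, and define

$$
A_s=\sup_{h\in\mathcal H_s}|\mathbb P_nrh|,\qquad A_0=\sup_{h,h'\in\mathcal H_G,\ \|h-h'\|_n\le1/G}|\mathbb P_nr(h-h')|.
$$

Fix $\omega$, put $s=\lceil S(\omega)\rceil$, and let $(f,f^c)$ be the random functions in that lemma. We have $\mathbb E\|f-f^c\|_n^2\le4G^{-4}$. By Markov's inequality, $\|f-f^c\|_n>1/G$ has probability at most $4G^{-2}$. Writing $f=f^c+(f-f^c)$ and averaging over $(f,f^c)$, we obtain, for every sign vector $r$,

$$
\left|\frac1n\sum_ir_i\langle a_i,N_\omega(\pi_i,\prec_i)\rangle\right|\le A_s+A_0+8G^{-2}A_G.
$$

By (F2), $\mathbb EA_s\le C\log(2G)\sqrt{s/n}$ for $1\le s\le G$, and

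$$\mathbb EA_0\le CG^{-1}\sqrt{G\log^3(2G)/n}\le C/\sqrt n.$$

By (F4), $\mathbb E\max_{1\le s\le G}A_s/\sqrt s\le C\log(2G)/\sqrt n$. The theorem follows because $S(\omega)\ge1$ and $s\le2S(\omega)$. $\square$

**Lemma S.A.1 (Reduction).** *The supremum in (3.2) equals the maximum over configurations. It is the maximum of finitely many absolute values of linear forms in $a$.*

*Proof.* Let $M$ be the supremum over configurations. For a realization $U$ of the unobservables, define $N_U$ and $S(U)$ by shuffling its triples within types. Exchangeability gives $N_F=\mathbb E_FN_U$.

The map $N_U$ is linear in the errors $\epsilon=(\epsilon_g)_g$. The vector $\epsilon$ is $|\epsilon|$ times a convex combination of sign vectors. Therefore

$$
|\mathbb P_n\langle a,N_F(\pi)\rangle|\le M\,\mathbb E_F\big[|\epsilon|\sqrt{S(U)}\big]\le M\sqrt{S(F)},
$$

where the last step uses the Cauchy–Schwarz inequality. Finally, the entries of $N_\omega(\pi_i)$ are multiples of $1/(G!)^2$ in $[-1,1]$, and $S(\omega)$ takes finitely many values. $\square$

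For the next two lemmas, fix a configuration. We call $(\xi_k,\eta_k)$ *point* $k$, and we let $D_k$ be the number of points of its type that weakly dominate it. Let $\mu_t$ be the empirical distribution of the points of type $t$. Let $S_t\ge1$ be the sum of $1/D_k$ over these points. A quadrant $R$ that contains point $k$ also contains every point that dominates it. Hence

$$
D_k\le G_t\,\mu_t(R)\quad\text{for every point $k$ of type $t$ in }R. \tag{S.A.1}
$$

**Lemma S.A.2 (Sketch).** *Let $\ell=\lceil24\log(2G)\rceil$. For each type $t$, there is a list of at most $2\ell S_t$ of its points, possibly with repetitions, with the following property. If $\hat\mu_t$ puts mass $D_k/(\ell G_t)$ on each listed point $k$, then for every quadrant $R$,*

$$
\tfrac12\mu_t(R)\le\hat\mu_t(R)\le\tfrac32\mu_t(R).
$$

*Proof.* Put $s=\lceil S_t\rceil\le2S_t$, and make $\ell s$ independent draws. Each draw selects point $k$ with probability $1/(sD_k)$, and it selects nothing with the remaining probability.

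If $R$ contains no point, both measures vanish on it. Otherwise, by (S.A.1), the ratio $\ell\hat\mu_t(R)/\mu_t(R)$ is a sum of independent variables in $[0,1]$. Its mean is $\ell$. By the Chernoff bound, it differs from $\ell$ by more than $\ell/2$ with probability at most $2e^{-\ell/12}\le1/(2G^2)$.

Quadrants cut out at most $G^2$ nonempty sets of points. So with probability at least $1/2$, the list works for all of them. $\square$

**Lemma S.A.3 (Compression).** *There are classes $\mathcal H_1\subseteq\dots\subseteq\mathcal H_G$ of $[-1,1]$-valued functions of the design point, each containing $0$, such that:*

*(i) $\mathcal H_s$ has pseudo-dimension at most $Cs\log^2(2G)$.*

*(ii) For every configuration $\omega$, there are random functions $f\in\mathcal H_G$ and $f^c\in\mathcal H_{\lceil S(\omega)\rceil}$ that satisfy, at every design point $\zeta=(\pi,a,\prec)$,*

$$
\mathbb Ef(\zeta)=\langle a,N_\omega(\pi,\prec)\rangle,\qquad \Pr(f(\zeta)\ne f^c(\zeta))\le G^{-4}.
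$$

*Proof.* Put $L=45\log(2G)$. Fix $\omega$, and fix a sketch from Lemma S.A.2 for each type.

*Step 1: Ordering the groups.* Fix a design point and a type $t$. If group $g$ is available with the shocks $(\xi,\eta)$, call $(\tau_g+\xi,g)$ its *offer*. Offers are ranked by utility and then by $\prec$. For an offer $o$, let $R_g(o)$ be the set of shocks with which $g$ is available and makes an offer at least as good as $o$. This set is a quadrant.

Consider the finitely many offers that groups of type $t$ make with points in the sketch of that type. There are two cases.

- Case A: Some such offer $o$ has $\sum_g\hat\mu_t(R_g(o))\ge L$, where the sum is over groups of type $t$. Take the best such $o$, and put $R_g=R_g(o)$.
- Case B: There is no such offer. Let $R_g$ be the quadrant of all shocks with which $g$ is available.

In Case A, the offers strictly better than $o$ contribute less than $L$ to the sum. The offers equal to $o$ come from a single group, so they contribute at most the total sketch mass, which is at most $3/2$. In Case B, the sum is less than $L$. Thus $\sum_g\hat\mu_t(R_g)\le L+3/2$ in both cases.

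List the groups of type $t$ as $g_t(1),\dots,g_t(G_t)$ in decreasing order of $\hat\mu_t(R_g)$, with ties broken by label. By Lemma S.A.2,

$$
\mu_t(R_{g_t(j)})\le(2L+3)/j. \tag{S.A.2}
$$

This order depends on $\omega$ only through the sketch.

*Step 2: Dealing the shocks.* For each type, draw an independent uniform order $k_t(1),\dots,k_t(G_t)$ of its points. Use the same orders at every design point. Give point $k_t(j)$ to group $g_t(j)$.

Let $f(\zeta)=a_ge_k$, where $g$ is the chosen group and $k$ is its point. Let $f(\zeta)=0$ if no group is available. At each design point, the assignment of points to groups is uniform within types. Hence $\mathbb Ef(\zeta)=\langle a,N_\omega(\pi,\prec)\rangle$.

Call position $j$ of type $t$ *kept* if

$$jD_{k_t(j)}\le(2L+3)G_t.$$

This event does not depend on the design point. Point $k$ falls in a kept position with probability at most $(2L+3)/D_k$. So the number $K_t$ of kept positions has mean at most $b_t=(2L+3)S_t$. By (F1),

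$$\Pr(K_t>2b_t)\le2e^{-b_t/6}\le2e^{-L/3}.$$

Set $f^c\equiv0$ if $K_t>2b_t$ for some $t$. Otherwise define $f^c$ in the same way as $f$, but allow the individual to choose only among groups in kept positions.

*Step 3: The winner is kept.* Fix a design point and a type. Say that group $g$ *hits* if its point lies in $R_g$. By (S.A.1) and (S.A.2), a group that hits is in a kept position.

In Case B, every available group hits. In Case A, if any group hits, then the best available group of the type also hits, because its offer is at least as good. The number of hits in Case A has mean $\sum_g\mu_t(R_g)\ge2L/3$. By (F1), there is no hit with probability at most $2e^{-L/9}$.

Suppose that every $K_t\le2b_t$, and that the best available group of each type is kept whenever it exists. Then $f(\zeta)=f^c(\zeta)$. A union bound over types gives

$$
\Pr(f(\zeta)\ne f^c(\zeta))\le4Ge^{-L/9}=4G(2G)^{-5}\le G^{-4}.
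$$

*Step 4: Counting.* The functions $f$ and $f^c$ are determined by entries of two kinds.

- A sketch entry consists of a type, an integer $D_k\le G$, and a point in $\mathbb R^2$.
- A position entry consists of a type, a position $j\le G$, a sign, and a point in $\mathbb R^2$.

The function $f$ uses all positions, while $f^c$ uses only the kept ones. Put $c_G=\lceil2\ell+4L+6\rceil$. Let $\mathcal H_s$ consist of $0$ and all functions that arise above, for any configuration and any orders, from at most $m=c_Gs$ entries. Then $f\in\mathcal H_G$ and $f^c\in\mathcal H_{\lceil S(\omega)\rceil}$. This proves (ii).

For (i), fix $q$ design points. The discrete parts of the entries can be chosen in at most $(4G^2)^m$ ways. Given these parts, Step 1 and the resulting choice are determined by the signs of

$$
\iota_g+\eta_k,\qquad \tau_g+\xi_k,\qquad \tau_g+\xi_k-\tau_h-\xi_l,
$$

where $g,h$ range over groups and $k,l$ range over entries. Across the $q$ design points, these are at most $3qG^2m^2$ affine functions of at most $2m$ real variables. By (F3), $\mathcal H_s$ has at most $(4G^2)^m(7qG^2m^2)^{2m}$ distinct vectors of values.

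Shattering $q$ points requires at least $2^q$ such vectors. Hence $q\le Cm\log(2Gm)\le Cs\log^2(2G)$. $\square$

**Proof of Proposition 4.1.** The bound on $a^*$ follows from $|\bar X_{ig}-m(O_{ig})|\le2$ and Assumption 3. By exchangeability and uniform tie-breaking, $N_{F',g}(\pi_i)$ equals a bounded function $\phi(O_{ig})$. The two expectations in (4.1) are therefore

$$
G\,\mathbb E[a^*_{i\tilde g}\phi(O_{i\tilde g})]\quad\text{and}\quad G\,\mathbb E[(a^*_{i\tilde g}\bar X_{i\tilde g}'-I)\phi(O_{i\tilde g})].
$$

Both vanish, because $\mathbb E[a^*_{i\tilde g}\mid O_{i\tilde g}]=0$ and $\mathbb E[a^*_{i\tilde g}\bar X_{i\tilde g}'\mid O_{i\tilde g}]=I$.

Applying the first identity to $F$ gives $\mathbb E[a^*_{ig_i}\epsilon_{ig_i}]=0$. Applying the second with every error set to one gives $\mathbb E[a^*_{ig_i}\bar X_{ig_i}']=\Pr(g_i\ne0)I$. The formula for $\gamma$ follows. $\square$

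### S.A.2 Proofs in Section 5

#### S.A.2.1 Upper Bounds

**Proof of Theorem 5.1.** By (4.1), each coordinate of the first two terms of $Q(a^*)$ is a supremum of centered i.i.d. averages. The arrays in these terms are bounded by a constant. Symmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.1) and Theorem 3.1 give

$$
\mathbb EQ(\hat a)\le\mathbb EQ(a^*)\le C\log(2G)/\sqrt n. \tag{S.A.3}
$$

In particular, $|\hat a|\le\sqrt n\,Q(\hat a)=O_p(\log(2G))$.

Let $c$ be any scalar array that depends only on $\boldsymbol Z$, with $c_{i0}=0$. Given $\boldsymbol Z$, the terms $c_{ig_i}\epsilon_{ig_i}$ are independent, and

$$
\big|\mathbb E[\mathbb P_nc_{ig_i}\epsilon_{ig_i}\mid\boldsymbol Z]\big|\le\sqrt{S(F)}\,\|c\|_*,\qquad \operatorname{Var}(\mathbb P_nc_{ig_i}\epsilon_{ig_i}\mid\boldsymbol Z)\le|c|^2/n. \tag{S.A.4}
$$

The same bounds hold with every error replaced by one.

Apply (S.A.4) to the coordinates of $\hat a$. Apply its version with unit errors to the coordinates of $\hat a_{ig}\bar X_{ig}'-I$. With (S.A.3), this yields

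$$
\mathbb P_n\hat a_{ig_i}\epsilon_{ig_i}=O_p(\rho_n),\qquad \mathbb P_n\hat a_{ig_i}\bar X_{ig_i}'=\mathbb P_n1\{g_i\ne0\}\,I+O_p(\rho_n).
$$

Replacing $\bar X_{ig_i}$ by $X_i$ changes the second matrix by at most $|\hat a|\delta_n=o_p(1)$. Hence

$$\mathbb P_n\hat a_{ig_i}X_i'=\Pr(g_i\ne0)I+o_p(1),$$

and its inverse is $O_p(1)$. Substituting (2.1) into (5.2) completes the proof. $\square$

**Proof of Proposition 5.1.** At $\tilde\gamma=\gamma$, the moment equals $\mathbb P_n\hat a_{ig_i}\epsilon_{ig_i}$. Coverage follows from (S.A.4), Chebyshev's inequality, and a union bound over the $d_X$ coordinates. By (S.A.3), the threshold is $O_p(\log(2G)\sqrt{s/n})$. The diameter has the same order because $(\mathbb P_n\hat a_{ig_i}X_i')^{-1}=O_p(1)$. $\square$

**Proof of Theorem 5.3.** Condition on $\hat\theta$ with $|\hat\theta-\theta_0|\le\Delta$.

(i) The proof of (S.A.3) applies at the estimated indices. The conditional means in (S.A.4) are evaluated at the true indices, so their bound increases by at most $|c|\Lambda\Delta$. The arrays we use have $|c|=O_p(\log(2G))$. The rest of the proof of Theorem 5.1 then gives the result.

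(ii) Fix $z_1,\dots,z_n$ and $a_i\in[-1,1]^G$. For $|\theta-\hat\theta|\le\Delta$, let

$$
Y(\theta)=\sup_{F\in\mathcal F_\Lambda}\frac1{\sqrt{S(F)}}\left|\frac1n\sum_ir_i\big\langle a_i,\,N_F(\pi(z_i,\theta))-N_F(\pi(z_i,\hat\theta))\big\rangle\right|.
$$

Two applications of Theorem 3.1 give $\mathbb EY(\theta)\le C\log(2G)/\sqrt n$. Flipping one sign changes $Y(\theta)$ by at most $2\Lambda\Delta/n$. Moreover, $Y$ is $\Lambda$-Lipschitz in $\theta$.

Apply (F4) to a net of mesh $\Delta/\sqrt n$ with at most $(3\sqrt n)^{d_\theta}$ points. This gives $\mathbb E\sup_\theta Y(\theta)\le CL_n/\sqrt n$. Adding the bound of Theorem 3.1 at $\hat\theta$, we obtain

$$\mathbb E\|(r_ia_i)_{i\le n}\|_{**}\le CL_n/\sqrt n.$$

Now take $a^*_{ig}=\operatorname{Var}(\bar X_{ig}\mid z_i)^{-1}(\bar X_{ig}-\mathbb E[\bar X_{ig}\mid z_i])$. This array is bounded and satisfies (4.1) at every $\theta$. Hence (S.A.3) holds with $L_n$ in place of $\log(2G)$. The true pair $(F,\theta_0)$ is included in the supremum that defines $\|\cdot\|_{**}$, so (S.A.4) holds with this seminorm. The rest of the proof of Theorem 5.1 is unchanged. $\square$

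**Lemma S.A.4 (Lipschitz selection).** *Let $F\in\mathcal F$ have $\xi_g=\tilde\xi_g+\nu_g$ and $\eta_g=\tilde\eta_g+\nu_g'$. Suppose that the $2G$ variables $\nu_g,\nu_g'$ are mutually independent, are independent of $(\epsilon,\tilde\xi,\tilde\eta)$, and have hazard rates at most $\Lambda_0$. Then $F\in\mathcal F_{4\Lambda_0}$. The standard logistic and type I extreme value distributions have $\Lambda_0=1$.*

*Proof.* Let $|\pi-\pi'|=u$, and let $\bar\pi$ be the coordinatewise maximum of $\pi$ and $\pi'$. If no group is available at $\bar\pi$, none is available at $\pi$ or $\pi'$.

Condition on everything except $(\nu_g,\nu_g')$. Up to a null set, $g$ is chosen at $\bar\pi$ exactly when $\nu_g>b$ and $\nu_g'>b'$, for some thresholds $b$ and $b'$. If $\nu_g>b+u$ and $\nu_g'>b'+u$, then $g$ is chosen at both $\pi$ and $\pi'$. Given the first event, the second has probability at least $e^{-2\Lambda_0u}$.

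Summing over $g$, the choices at $\pi$ and $\pi'$ differ with probability at most $2\Lambda_0u$, conditional on $\epsilon$. Hence $\|N_F(\pi)-N_F(\pi')\|_1\le2\,\mathbb E|\epsilon|\cdot2\Lambda_0u\le4\Lambda_0u$. The same argument applies to $\sigma_F$. $\square$

#### S.A.2.2 The Lower Bound

**Proof of Theorem 5.2.** We construct a family of models with $\gamma=0$ whose mixture is statistically indistinguishable from a single model with $\gamma=\gamma_\star$. The value $\gamma_\star$ is of order $\sqrt{s/n}$.

Fix an integer $k\ge4$ with $c_0(k-2)>1$. Put

$$
m=\lfloor s/(5k)\rfloor,\qquad K=km,\qquad M=\lceil\sqrt{8en/m}\,\rceil.
$$

For large $n$, we have $m\ge s/(10k)$, $K\le G/5$, and $K+1\le s$. Partition the labels $\{1,\dots,K\}$ into sets $\mathcal L_1,\dots,\mathcal L_k$ of size $m$.

*Step 1: Indices and regressors.* Split the groups into halves $\mathcal G_+$ and $\mathcal G_-$ whose sizes differ by at most one. Put $\bar X_{ig}=\pm1$ on $\mathcal G_\pm$, and let $X_i=\bar X_{ig_i}$. In each half, fix $k$ disjoint blocks of $m$ groups.

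An individual has a characteristic $x\in\{-1,1\}$ and a vector $J=(j_1,\dots,j_k)$ that is uniform on $\mathcal L_1\times\dots\times\mathcal L_k$. The blocks in $\mathcal G_x$ are *active* for her. A group in her $r$th active block has

$$(\tau,\iota)=(\tfrac12-j_r,\ \tfrac12+j_r).$$

Every other group has $(\tau,\iota)=(-2K,0)$. Under the shocks defined next, only active groups can be available. Thus the regressor of a matched individual equals $x$, which is also the average of $x$ in her group. Dividing all indices and shocks by $K$ makes them bounded without changing any choice.

*Step 2: Shocks that encode a parity.* Fix $b\in\{-1,1\}^K$, and write $b_J=b_{j_1}\cdots b_{j_k}$. Draw independent uniform signs $\varsigma_1,\dots,\varsigma_k$. Each group independently draws a uniform label $j$. If $j\in\mathcal L_r$ and $b_j=\varsigma_r$, its shocks are $(\xi,\eta)=(j,-j)$. Otherwise they are $(0,-K-1)$.

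The shocks are conditionally i.i.d. across groups. They take at most $K+1$ distinct values, and each value contributes at most one to (3.1). So the record count is at most $s$.

Let $o_r=b_{j_r}\varsigma_r$. These are independent uniform signs, whatever $b$ and $J$ are. A group in active block $r$ is available exactly when $o_r=1$ and it draws the label $j_r$. In that case its utility is $1/2$. Some group in block $r$ draws $j_r$ with probability

$$h=1-(1-1/K)^m\ge1/(2k).$$

It follows that

$$
p\equiv\Pr(g_i\ne0)=1-(1-h/2)^k\ge1-e^{-1/4}>1/5.
$$

Independence across blocks gives $\mathbb E[o_1\cdots o_k1\{g_i=0\}]=(-h/2)^k$. Therefore

$$
\beta\equiv\mathbb E[o_1\cdots o_k\mid g_i\ne0]=-(-h/2)^k/p,\qquad (4k)^{-k}\le|\beta|\le1.
$$

Since $\varsigma_1\cdots\varsigma_k=b_J\,o_1\cdots o_k$, we obtain

$$
\mathbb E[\varsigma_1\cdots\varsigma_k\mid J,x,g_i\ne0]=\beta b_J. \tag{S.A.5}
$$

By symmetry, given $g_i\neq0$, the chosen group is uniform over the active groups and independent of $\varsigma_1\cdots\varsigma_k$. Its identity carries no further information, so we omit it from the data.

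*Step 3: Two hypotheses.* Put $\gamma_\star=|\beta|/(8M)$ and $f_0(y)=e^{-2|y|}$. Define

$$
f(y)=\frac{f_0(y-\gamma_\star)+f_0(y+\gamma_\star)}2,\qquad \psi(y)=\frac{4M}\beta\cdot\frac{f_0(y-\gamma_\star)-f_0(y+\gamma_\star)}{2f(y)}.
$$

The density $f$ is even and has variance $1/2+\gamma_\star^2\le1$. The function $\psi$ is odd, and $|\psi|\le4M\tanh(2\gamma_\star)/|\beta|\le1$.

*The model with a peer effect.* Let $x$ be uniform and independent of $J$. Generate the shocks as in Step 2 with any fixed $b$. Let $\epsilon$ be independent of them with density $f_0$, and let $\gamma=\gamma_\star$.

*The models without a peer effect.* These are indexed by $b^1,\dots,b^M\in\{-1,1\}^K$. Put

$$B(J)=\frac1M\sum_{l=1}^Mb^l_J.$$

Let $\mathbb E[x\mid J]=B(J)/2$ and $\gamma=0$. To generate the unobservables, draw $l$ uniformly and apply Step 2 with $b^l$. Then draw $\epsilon$ from the density $f(1+\varsigma_1\cdots\varsigma_k\psi/2)$.

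All these models satisfy Assumptions 1 and 2 with $S(F)\le s$. To check Assumption 3, note that $O_{i\tilde g}$ is a function of $J$ and of which active block, if any, contains $\tilde g$. Given $J$ and an active block, the regressor is $x$, whose mean is at most $1/2$ in absolute value. Given $J$ and that $\tilde g$ is inactive, the absolute mean of the regressor is at most $(K+1)/(G-K)\le1/2$. In both cases its variance is at least $3/4$.

Now take as reference the distribution under which $x$ is uniform, a match occurs independently with probability $p$, and $y$ has density $f$ given a match. Put $\chi=\beta\psi(y)1\{g_i\ne0\}$. By (S.A.5), in a model without a peer effect, one observation given $J$ has relative density $q_{B(J)}$, where

$$
q_u=(1+ux/2)(1+u\chi/2),\qquad u\in[-1,1].
$$

In the model with a peer effect, the relative density is $1+x\chi/(4M)$. This is exactly the mean of $q_u$ when $u$ is the average of $M$ independent uniform signs.

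*Step 4: Indistinguishability.* Draw $b^1,\dots,b^M$ independently and uniformly. Let $P^{(0)}$ be the resulting mixture distribution of the sample. Define $P^{(l)}$ by replacing $b^1_{J_i},\dots,b^l_{J_i}$ with fresh independent signs for every observation $i$. By Step 3, $P^{(M)}$ is the distribution of the sample in the model with a peer effect.

To compare $P^{(l-1)}$ with $P^{(l)}$, condition on all the $J_i$ and on all the signs except the $l$th sign of each observation. These conditioning variables have the same distribution under both. Depending on its $l$th sign, observation $i$ has density $q_{u_i\pm1/M}$ for some $u_i$. Write

$$q_{u_i\pm1/M}=\bar q_i(1\pm\Gamma_i).$$

Since $|\partial\log q_u/\partial u|\le2$, we have $|\Gamma_i|\le\tanh(2/M)\le2/M$.

Under $P^{(l)}$, the observations are conditionally independent with densities $\bar q_i$, and each $\Gamma_i$ has mean zero. The conditional likelihood ratio of $P^{(l-1)}$ to $P^{(l)}$ is

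$$
\mathbb E_b\prod_{i=1}^n(1+b_{J_i}\Gamma_i)=\sum_{A\subseteq\{1,\dots,n\}}c_A\prod_{i\in A}\Gamma_i,\qquad c_A=\mathbb E_b\prod_{i\in A}b_{J_i}\in\{0,1\}.
$$

The terms in this sum are orthogonal. Hence the conditional chi-square divergence is at most $\sum_{A\ne\emptyset}c_A(2/M)^{2|A|}$.

If $|A|=a$, the mean of $c_A$ over the $J_i$ is $(\mathbb E\bar b^{\,a})^k$, where $\bar b$ is the average of $m$ independent uniform signs. This mean vanishes for odd $a$. For even $a$, we have $\mathbb E\bar b^{\,a}\le(a-1)!!\,m^{-a/2}$, so the mean is at most $\min\{1,(a/m)^{ak/2}\}$. Our choice of $M$ also gives

$$\binom na(2/M)^{2a}\le\left(\frac{4en}{aM^2}\right)^a\le\left(\frac m{2a}\right)^a.$$

The expected divergence is therefore at most

$$
\sum_{a\ge2}\left(\frac m{2a}\right)^a\min\left\{1,\left(\frac am\right)^{ak/2}\right\}\le\sum_{a\ge2}2^{-a}\left(\frac am\right)^{k-2}\le C_k\,m^{-(k-2)}.
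$$

The first inequality holds term by term, as one checks separately for $a\le m$ and $a>m$.

Total variation is at most the square root of the chi-square divergence. Jensen's inequality and a sum over $l$ give

$$
\operatorname{TV}(P^{(0)},P^{(M)})\le C_kMm^{-(k-2)/2}\le C_k\,n^{(1-c_0(k-2))/2}\to0.
$$

Thus, for large $n$, the test $1\{\tilde\gamma>\gamma_\star/2\}$ has error probabilities that sum to at least $2/3$. In at least one of our models, $|\tilde\gamma-\gamma|\ge\gamma_\star/2$ with probability at least $1/3$. Finally, $\gamma_\star/2\ge(4k)^{-k}/(16M)\ge c\sqrt{s/n}$. This proves the claim for $T=1$.

For $T=G$, make the same $K$ groups active for everyone, and put $\bar X_{ig}=x$. Then $\operatorname{Var}(\bar X_{ig}\mid\pi_i)\ge3/4$, and the rest of the argument is unchanged.

When $s=G$, we may also add i.i.d. noise with a smooth density on $(-1/4,1/4)$ to every shock. The noise leaves availability unchanged and breaks ties uniformly. The data therefore have the same distribution, and the unobservables have a density. $\square$
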